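\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\rho_{\texttt{BL}}}
\newcommand{\rs}{\rho_{\texttt{sft}}}
\newcommand{\rbl}{r_{\texttt{BL}}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\TV}{\mathbb{D}_{\mathrm{TV}}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\algo}{\texttt{Ladder Transfer}}

\title{\textbf{Transfer Decoding Beyond Coverage:\\ Near-Optimal Rollout Bounds When Progress Is Visible}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer decoding uses rollouts from a language model aligned with one reward to imitate the model aligned with another. Reweighting whole responses can require a number of rollouts proportional to the coverage coefficient $e^K$, the likelihood ratio between the two models. Guarantees that avoid this cost typically assume a value model and grow polynomially with the response length $T$. We propose \algo, which uses only rollouts from prefixes and scores of complete responses, and whose rollout count is polylogarithmic in $T$. Suppose that single-token likelihood ratios are at most $C$, and fix a constant total variation error. If the two models' continuations overlap by at least $\gamma$ at the prefixes of typical target responses, then $\Ot(C/\gamma^3)$ rollouts suffice to sample the target. Suppose instead that these prefixes have likelihood ratio $\ell\le e^K$, and that a rollout from each beats the best of $\lfloor\ell/2\rfloor$ baseline responses with probability at least $\gamma$. Then $\Ot(CK^2/\gamma^2)$ rollouts suffice. Both bounds follow from one theorem under a more general visibility condition. For small $\gamma$, $K\ge4\log(C/\gamma)$, and sufficiently large length and vocabulary, both are optimal up to logarithmic factors among all algorithms. On the same instances, selecting from independent baseline responses takes exponentially many rollouts.
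\end{abstract}

\section{Introduction}

Aligned language models are expensive to train, and the reward that a user cares about is rarely the one used in training. It is therefore attractive to reuse an existing aligned model and correct the difference while decoding. Chakraborty et al.~\cite{tq} proposed this with \texttt{Transfer Q}$^\star$, which evaluates candidate tokens by rolling out a baseline model. When the baseline was aligned with a different reward, they correct the rollouts by importance weights and call the result \emph{indirect transfer}. Their experiments suggest that this tolerates large reward shifts. Their theorem, however, concerns equal rewards and exact expectations, so it does not say which shifts can be bridged or at what cost.

\textbf{The obstacle.} If the target makes its typical responses $e^K$ times more likely than the baseline does, then selecting among baseline responses takes on the order of $e^K$ of them~\cite{cd,huang}. Backtracking and particle methods avoid this cost when they are given an approximate value function~\cite{vgb,rrr}. But that function is the object transfer decoding was meant to estimate, and these methods consult it at every token. This leads to our question:
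\begin{center}
\emph{When can baseline rollouts alone reach a target that the baseline almost never samples,\\ and how many rollouts are needed?}
\end{center}

\textbf{Our approach} rests on a condition that we call \emph{visibility}: a prefix favored by the target should occasionally produce a rollout with a correspondingly exceptional score. \textbf{The first idea} is to advance in score instead of position. A population of responses climbs a ladder of score thresholds, as in multilevel splitting~\cite{ams}, and the ladder has $\Ot(K)$ rungs however long the responses are. \textbf{The second idea} is to locate restart points by binary search. Values need not be monotone along a response, so the search can miss the first promising prefix, and its answer depends on later tokens. Simply restarting there would bias the output. We show that the search nevertheless partitions responses into cells that are nested across thresholds. A suitable choice of test levels makes every cell cheap to sample, and sampling within cells introduces no bias.

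Our \textbf{contributions} are as follows. Here $C$ bounds single-token likelihood ratios and the accuracy is constant.
\begin{itemize}
\item \textbf{A finite-sample guarantee for indirect transfer.} Under visibility (Definition~\ref{def:vis}), \algo\ samples the target with a rollout count that is polylogarithmic in the response length and has no dependence on the vocabulary size (Theorem~\ref{thm:main}).
\item \textbf{Two interpretable sufficient conditions.} A prefix-wise win rate $\gamma$ against best-of-$n$ sampling gives $\Ot(CK^2/\gamma^2)$ rollouts. A prefix-wise overlap $\gamma$ between the two models gives $\Ot(C/\gamma^3)$ rollouts (Theorem~\ref{thm:cor}).
\item \textbf{Matching lower bounds.} In the parameter ranges of Theorem~\ref{thm:lower}, all three bounds are optimal up to logarithmic factors, even for algorithms that know the baseline and can score arbitrary responses.
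\end{itemize}
Related work is discussed in Appendix~\ref{app:related}.

\section{Problem Formulation: Transfer Decoding with a Rollout Budget}

\subsection{Baseline, Target, and Rollouts}

We fix a prompt and omit it from the notation. A response is a string $y\in\mathcal V^T$ over a finite vocabulary, with shorter responses padded. We write $y_{\le t}$ for its prefix of length $t$. Prefixes include the empty string $\varnothing$ and $y$ itself, and we only consider strings of positive baseline probability. Unless stated otherwise, $\Pr(\cdot\mid s)$ and $\E[\cdot\mid s]$ refer to a baseline completion of $s$.

\textbf{From baseline to target.} As in~\cite{tq}, the baseline $\rb\propto\rs e^{\rbl/\beta}$ is aligned with a reward $\rbl$. The target $\rho_r\propto\rs e^{r/\beta}$ maximizes $\E_\rho[r]-\beta\KL(\rho\|\rs)$. Hence
\[
\rho_r(y)=\frac{\rb(y)\,w(y)}{Z},\qquad w=e^{(r-\rbl)/\beta},\qquad Z(s)=\E[w\mid s],\qquad Z=Z(\varnothing).
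\]
Our upper bounds hold for any $w\ge0$ with $Z>0$. The \emph{boost} of a prefix $s$ is
\[
\ell(s)=\frac{\rho_r(s)}{\rb(s)}=\frac{Z(s)}{Z}.
\]
It is a martingale along a baseline response, and it is unknown to the decoder.

\textbf{Rollouts.} In one rollout the decoder chooses a prefix $s$, receives $Y\sim\rb(\cdot\mid s)$, and observes $w(Y)$ and a real \emph{score} $S(Y)$. The default score is $S=w$, but any other outcome reward may be used. A rollout generates at most $T$ tokens. The goal is to output a response whose law is close to $\rho_r$ in total variation.

\subsection{Visible Progress}

Some assumption is needed, because a reward that pays for one hidden response and says nothing about the others forces exhaustive search.

\begin{defn}[Visibility]\label{def:vis}
Let $K,C,B\ge1$ and $\gamma\in(0,1]$. An instance is \emph{$(K,C,\gamma,B)$-visible with defect $\delta$} if there are a nondecreasing $U:\mathbb R\to[1,\infty)$ with $\E_{\rb}[U(S)]\le B$ and a set $\G$ of responses with $\rho_r(\G)\ge1-\delta$, such that every $y\in\G$ satisfies:
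\begin{enumerate}
\item[(a)] $\ell(s)\le e^K$ for every prefix $s$ of $y$;
\item[(b)] $\ell(y_{\le t})\le C\,\ell(y_{\le t-1})$ for $1\le t\le T$;
\item[(c)] $\Pr\big(U(S)\ge\ell(s)\mid s\big)\ge\gamma$ for every prefix $s$ of $y$.
\end{enumerate}
\end{defn}

Condition (a) names the coverage coefficient $e^K$. Condition (b) is the token-level coverage assumption of~\cite{foster,vgb,rrr}. In (c), $U$ converts a score into the boost that it can justify, and a $\gamma$ fraction of rollouts must justify the boost of their prefix. The bound $B$ ensures that only rare scores justify large boosts. The decoder does not need to know $U$ or $\G$.

\textbf{Example: partial credit.} Suppose that a solution passes $H$ milestones in order, at unknown positions that depend on the text. At the start, and upon reaching any milestone but the last, the baseline reaches the next one with conditional probability $p\le1/e$. Let $S$ count the milestones reached, let $w=\mathbf 1[S=H]$, and assume (b). A prefix with $i$ milestones has $\ell\le p^{-(i+1)}$, and all its rollouts have $S\ge i$. Taking $U(i)=p^{-(i+1)}$ gives $\gamma=1$, $B=(H+1)/p$ and $K=H\log(1/p)$. Theorem~\ref{thm:main} then uses $\Ot(CH^2/p)$ rollouts at constant accuracy, while best-of-$N$ needs on the order of $p^{-H}$.

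\section{Proposed Approach: Alignment via \algo}

By padding, we assume that $T=2^L$. The integer parameters $m,k,n,J$ below are specified in Appendix~\ref{app:main}.

\subsection{Locating Restart Points}

For a threshold $h$, let $p_h(s)=\Pr(S>h\mid s)$. This is the \texttt{Transfer Q}$^\star$ value of the binary reward $\mathbf 1[S>h]$. The first time a prefix $s$ is tested, we draw and store a batch of $m$ rollouts from it. This batch supplies the empirical estimates $\widehat p_h(s)$ for all $h$, and is used for nothing else.

Let $2^{v(t)}$ be the largest power of two dividing $t$, with $v(0)=L$. Define
\begin{equation}\label{eq:levels}
\Delta=\frac{\gamma}{4(L+1)},\qquad a_t=\frac\gamma2+2\Delta\,\big(L-v(t)\big),
\end{equation}
so that $\Delta\le a_t<a_t+\Delta<\gamma$. A prefix $s$ is \emph{$h$-high} if $\widehat p_h(s)\ge a_{|s|}+\Delta/2$. Positions that binary search visits earlier thus face a slightly easier test.

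For a response with $S(y)>h$, we define $\cut_h(y)$ as follows. If $\varnothing$ is $h$-high, return $\varnothing$. Otherwise start from the interval $[0,T]$ and test $y_{\le u}$ at its midpoint $u$. Keep the left half if this prefix is $h$-high, and the right half if not. Continue until the interval is $[t-1,t]$, and return $y_{\le t}$. The returned prefix is $h$-high, and its parent, if it has one, is not. The \emph{cell} of a prefix $c$ is
\[
D_h(c)=\{y:\ S(y)>h,\ \cut_h(y)=c\}.
\]

\subsection{Climbing the Ladder}

Algorithm~\ref{alg} keeps a list of cells and a bank of weighted responses. At each stage it raises the threshold, banks the responses that fall behind, and replaces the others by their cells. The weights $w$ are used for reweighting only in the last line.

\begin{algorithm}[h]
\caption{\algo}\label{alg}
\begin{algorithmic}[1]
\State Set $h_0=-\infty$, $z_0=1$ and $\mathcal C_0=(\varnothing)$. Start with an empty bank.
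\For{$j=0,\dots,J-1$, stopping early if $\mathcal C_j$ is empty}
\State A \emph{draw} picks $c$ uniformly from $\mathcal C_j$ and rolls out from $c$ until the result lies in $D_{h_j}(c)$.
\State Make $k$ pilot draws, and let $h_{j+1}$ be the smallest of their scores.
\State Make $n$ fresh draws $Y_1,\dots,Y_n$.
\State Bank each $Y_i$ with $S(Y_i)\le h_{j+1}$, giving it mass $z_j/n$.
\State Let $\mathcal C_{j+1}$ list $\cut_{h_{j+1}}(Y_i)$ for the remaining $Y_i$, with repetitions.
\State Set $z_{j+1}=z_j|\mathcal C_{j+1}|/n$.
\EndFor
\State Return a banked $y$ with probability proportional to its mass times $w(y)$. If all these products vanish, return any response.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results and Insights}

The notation $\Ot$ hides fixed powers of the logarithms of $T,K,C,B,1/\gamma$ and $1/\varepsilon$. The proofs are in Appendices~\ref{app:main}--\ref{app:lower}.

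\begin{thm}[Transfer under visibility]\label{thm:main}
Suppose that the instance is $(K,C,\gamma,B)$-visible with defect $\delta$, and let $\varepsilon\in(0,1)$. Given $T,K,C,\gamma,B,\varepsilon$, Algorithm~\ref{alg} with the parameters and cutoffs of Appendix~\ref{app:main} has an output law $\rho_{\texttt{Alg}}$ satisfying $\TV(\rho_{\texttt{Alg}},\rho_r)\le\delta+\varepsilon$. On every run, the number of rollouts is
\[
\Ot\!\left(\frac{CKB}{\gamma^2\varepsilon^2}\right).
\]
\end{thm}

The next two conditions do not mention $U$. The \emph{win rate} of $s$ is the probability that one rollout from $s$ scores strictly higher than each of $\lfloor\ell(s)/2\rfloor$ independent responses from $\rb$. It equals one when there are no competitors. The \emph{overlap} at $s$ is $1-\TV\big(\rb(\cdot\mid s),\rho_r(\cdot\mid s)\big)$.

\begin{thm}[Win rate and overlap]\label{thm:cor}
Let $\rho_r(\G)\ge1-\delta$, and suppose that (b) holds on $\G$. In each case below, given the stated parameters, $\rho_r$ can be sampled within total variation $\delta+\varepsilon$.
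\begin{enumerate}
\item[(1)] If every prefix of every $y\in\G$ has boost at most $e^K$ and win rate at least $\gamma$, then $\Ot\big(CK^2/(\gamma^2\varepsilon^2)\big)$ rollouts suffice.
\item[(2)] If every prefix of every $y\in\G$ has overlap at least $\gamma$, then $\Ot\big(C/(\gamma^3\varepsilon^2)\big)$ rollouts suffice. This case needs neither a bound $K$ nor a separate score.
\end{enumerate}
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for $C\ge4$ and each row of the table.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Hypothesis & Parameter range & Lower bound\\
\midrule
Theorem~\ref{thm:main} & $B\ge\max(4,20\gamma K)$, \ $K\ge4\log(CB/\gamma)$ & $c_0\,CKB\big/\big(\gamma^2\log(CB/\gamma)\big)$\\[2pt]
Theorem~\ref{thm:cor}(1) & $\gamma\le1/128$, \ $K\ge4\log(C/\gamma)$ & $c_0\,CK^2\big/\big(\gamma^2\log^2(C/\gamma)\big)$\\[2pt]
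Theorem~\ref{thm:cor}(2) & $\gamma\le1/2400$ & $c_0\,C/\gamma^3$\\
\bottomrule
\end{tabular}
\end{center}
Let $T\ge K/c_0$ in the first two rows and $T\ge1/(c_0\gamma)$ in the third. There are a finite vocabulary and a family of instances with uniform baseline, $S=w$ and $\delta=0$ that satisfy the hypothesis and have the following property. Any algorithm that is within total variation $1/4$ of the target on every instance makes, in the worst case, at least the stated number of reward evaluations. This holds even if it may evaluate arbitrary responses.

On these instances, any algorithm of the same accuracy that returns one of $N$ independent baseline responses needs $N\ge8^H/4$. Here $H$ has order $K/\log(CB/\gamma)$, $K/\log(C/\gamma)$ and $1/\gamma$ in the three rows, respectively.
\end{thm}

\textbf{Remark 1 (How far transfer reaches).} Theorem~\ref{thm:cor}(2) allows the two models to disagree on all but a $\gamma$ fraction of their mass at every prefix. The worst-case cost is then cubic in $1/\gamma$, whereas selection from whole responses is exponential in $1/\gamma$. Under a constant win rate and constant $C$, the coverage coefficient is replaced by the square of its logarithm.

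\textbf{Remark 2 (Suboptimality in indirect transfer).} Let $0\le r\le r_{\max}$, and let $\rho^*$ maximize the expected target reward. Optimality of $\rho_r$ gives $\E_{\rho^*}[r]-\E_{\rho_r}[r]\le\beta\KL(\rho^*\|\rs)$. Under Theorem~\ref{thm:main} or~\ref{thm:cor}, it follows that
\[
\E_{\rho^*}[r]-\E_{\rho_{\texttt{Alg}}}[r]\le\beta\KL(\rho^*\|\rs)+(\delta+\varepsilon)\,r_{\max}.
\]
The first term is the leading term of~\cite[Theorem 1]{tq}. Here it is obtained with finitely many rollouts from a baseline aligned with a different reward.

\textbf{Remark 3 (Scope).} Any instance satisfying (a) and (b) is visible with $U\equiv e^K$, $\gamma=1$ and $B=e^K$, which recovers a coverage bound. The improvement requires informative scores. A pass/fail reward with exponentially rare successes and no other signal does not provide them.

\section{Conclusions}

We determined the rollout complexity of transfer decoding under visibility, win-rate and overlap conditions. The bounds match up to logarithmic factors, at constant accuracy and in the ranges of Theorem~\ref{thm:lower}. Under these conditions, a decoder needs neither a value model nor a value estimate at every token. We have not determined the optimal dependence on $\varepsilon$ or the optimal powers of the logarithms. The work is theoretical, and the visibility parameters of real models remain to be measured.

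\begin{thebibliography}{99}\small
\bibitem{tq} S. Chakraborty, S. S. Ghosal, M. Yin, D. Manocha, M. Wang, A. S. Bedi, F. Huang. Transfer Q$^\star$: Principled decoding for LLM alignment. arXiv:2405.20495, 2024.
\bibitem{cd} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 2018.
\bibitem{huang} A. Huang et al. Is best-of-$N$ the best of them? Coverage, scaling, and optimality in inference-time alignment. \emph{ICML}, 2025.
\bibitem{vgb} D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem{rrr} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem{ams} F. C\'erou, A. Guyader. Adaptive multilevel splitting for rare event analysis. \emph{Stoch. Anal. Appl.}, 2007.
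\bibitem{foster} D. J. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? \emph{COLT}, 2025.
\bibitem{mudgal} S. Mudgal et al. Controlled decoding from language models. \emph{ICML}, 2024.
\bibitem{zhu} Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
\bibitem{rege} A. K. Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.
\bibitem{aubeck} S.-K. Au, J. L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. \emph{Probab. Eng. Mech.}, 2001.
\bibitem{skilling} J. Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.}, 2006.
\bibitem{brehier} C.-E. Br\'ehier, M. Gazeau, L. Gouden\`ege, T. Leli\`evre, M. Rousset. Unbiasedness of some generalized adaptive multilevel splitting algorithms. \emph{Ann. Appl. Probab.}, 2016.
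\bibitem{gww} D. Aldous, U. Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.
\bibitem{schweizer} N. Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. Preprint, 2012.
\bibitem{omega} L. Luo et al. Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592, 2024.
\bibitem{cutting} F. Zhou, A. Mehrotra, Q. C. Liu. Reasoning with sampling: Cutting at decision points. arXiv:2605.30327, 2026.
\bibitem{cf} R. R. Coifman, C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. \emph{Studia Math.}, 1974.
\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 1960.
\end{thebibliography}

\appendix
\section*{\centering Appendix}

\section{Detailed Discussion of Related Works}\label{app:related}

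\paragraph{Alignment via decoding.} Controlled decoding~\cite{mudgal} guides generation by the value function of the reference model, and \texttt{Transfer Q}$^\star$~\cite{tq} uses that of an aligned baseline. Coverage governs methods that select among complete responses~\cite{huang}. Foster et al.~\cite{foster} replace it by token-level coverage under a representation assumption. Rege~\cite{rege} shows on a hidden-path family that restarting from prefixes can save an exponential factor.

\paragraph{Sampling with approximate values.} The closest guarantees are those of Rohatgi et al.~\cite{vgb} and Golowich et al.~\cite{rrr}; see also~\cite{zhu}. They assume approximations of $Z(s)$ and make polynomially many calls in $T$. When the overlap is at least $\gamma$ at every prefix, rollout averages approximate $Z(s)$ within a factor $O(1/\gamma)$, so those works yield a bound polynomial in $T$, $C$ and $1/\gamma$. Theorem~\ref{thm:cor}(2) removes the polynomial dependence on $T$ and attains the optimal powers of $C$ and $1/\gamma$. The hypothesis of Theorem~\ref{thm:main} concerns only the ordering of scores and does not supply an approximation of $Z(s)$.

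\paragraph{Techniques.} Raising a threshold and banking the samples below it comes from subset simulation~\cite{aubeck}, nested sampling~\cite{skilling} and adaptive multilevel splitting~\cite{ams}. Martingale proofs of unbiasedness appear in~\cite{brehier}, and particle methods on trees of nested regions are analyzed in~\cite{gww,schweizer}. These methods require a progress measure on partial paths, a given tree, or a sampler that mixes within regions. Lemmas~\ref{lem:nested} and~\ref{lem:mass} construct the regions and their samplers from outcome scores. Luo et al.~\cite{omega} use binary search with rollouts to label reasoning errors, and Zhou et al.~\cite{cutting} study where to cut when resampling suffixes. Overlap at every prefix is a condition of Muckenhoupt $A_\infty$ type, and the stopping argument in Appendix~\ref{app:cor} is classical in that theory~\cite{cf}.

\section{Analysis Details for Theorem~\ref{thm:main}}\label{app:main}

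Let $R=\lceil K+\log(8/\varepsilon)\rceil$, and let $k$ be the least positive integer with $2^k\ge(k+1)R$. Set
\begin{gather*}
J=(k+1)R,\qquad n=\Big\lceil\frac{32kBC}{\Delta\varepsilon^2}\Big\rceil,\qquad \Lambda=\Big\lceil\log\frac{8J(n+k)}{\varepsilon}\Big\rceil,\\
P=5(L+1)^2\Lambda J(n+k),\qquad m=\Big\lceil\frac{9\gamma}{\Delta^2}\log\frac{8P}{\varepsilon}\Big\rceil .
\end{gather*}
Within a draw, the cut of a proposed rollout is computed only if its score exceeds the current threshold. The algorithm aborts and returns an arbitrary response if a single draw needs more than $\lceil\Lambda/\Delta\rceil$ proposals or more than $4(L+1)\Lambda$ cuts.

The high/low labels are always \emph{monotone}: an $h'$-high prefix is $h$-high for every $h\le h'$. We call the labels at $s$ \emph{accurate} if, for all $h$,
\begin{equation}\label{eq:acc}
s\text{ is $h$-high}\ \Rightarrow\ p_h(s)\ge a_{|s|},\qquad\quad
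s\text{ is not $h$-high}\ \Rightarrow\ p_h(s)<a_{|s|}+\Delta .
\end{equation}
In Sections~\ref{app:cells} and~\ref{app:error}, we fix monotone and accurate labels at all prefixes and disable aborting. Section~\ref{app:cost} removes both simplifications. Write $f=\ell\cdot\mathbf 1_\G$, a function on complete responses.

\subsection{Properties of the Cells}\label{app:cells}

\begin{lem}[Cells are nested]\label{lem:nested}
If $h\le h'$, then every cell at threshold $h'$ is contained in a single cell at threshold $h$.
\end{lem}

\begin{proof}
Let $y,y'\in D_{h'}(c)$. Both have score above $h$. If $\varnothing$ is $h$-high, both have cut $\varnothing$ at threshold $h$. Otherwise, binary search is used at both thresholds.

The final interval of a binary search determines all its test positions and answers. The searches on $y$ and $y'$ at threshold $h'$ therefore follow the same path. Every negative answer on this path occurs at a position below $|c|$, where $y$ and $y'$ agree.

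Lowering the threshold to $h$ can only turn negative answers into positive ones. If no answer on the path changes, both searches return $c$. Otherwise the first change occurs at a common prefix, so it occurs in both searches. All later tests lie to its left and also concern common prefixes. Hence $\cut_h(y)=\cut_h(y')$.
\end{proof}

\begin{lem}[Cells are cheap to sample]\label{lem:mass}
Every nonempty cell satisfies
\[
\Pr(D_h(c)\mid c)\ge\Delta\qquad\text{and}\qquad \Pr(D_h(c)\mid c)\ge\frac{p_h(c)}{4(L+1)} .
\]
\end{lem}

\begin{proof}
Let $t=|c|$. Since $c$ is $h$-high, $p_h(c)\ge a_t\ge\Delta$. If $t=0$, the cell is $\{S>h\}$. If $t=T$, it is $\{c\}$. Both claims hold in these cases.

Let $0<t<T$, and let $I$ be the set of positions above $t$ tested on the search path that ends at $[t-1,t]$. The other tests on this path concern prefixes of $c$, and they have the required answers because the cell is nonempty. Thus a completion $Y$ of $c$ with $S(Y)>h$ lies in the cell whenever $Y_{\le u}$ is $h$-high for all $u\in I$.

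The $i$th midpoint $u$ of the search has $v(u)=L-i$, and every $u\in I$ is tested before $t$. Hence $v(u)>v(t)$, and \eqref{eq:levels} gives $a_u+\Delta\le a_t-\Delta$. Let $u^*$ be the smallest $u\in I$ at which $Y_{\le u}$ is not $h$-high, with $u^*=\infty$ if there is none. This is a stopping time, so by \eqref{eq:acc},
\[
\Pr(S>h,\ u^*<\infty\mid c)=\E\big[\mathbf 1[u^*<\infty]\,p_h(Y_{\le u^*})\mid c\big]\le a_t-\Delta .
\]
Therefore $\Pr(D_h(c)\mid c)\ge p_h(c)-a_t+\Delta\ge\Delta$. Dividing the middle expression by $p_h(c)\ge a_t$ gives a ratio of at least $\Delta/a_t\ge\Delta/\gamma=1/(4(L+1))$.
\end{proof}

Define a Markov kernel $\Pi_h$ on responses. If $S(y)\le h$, then $\Pi_h(y,\cdot)$ is the point mass at $y$. Otherwise it is $\rb$ conditioned on the cell containing $y$.

\begin{lem}[Cells hide little target mass]\label{lem:value}
For every real $h$, we have $\Pi_hf\le C\,U(h)/\Delta$.
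\end{lem}

\begin{proof}
Condition (c) at a complete response gives $f(y)\le U(S(y))$. This settles the case $S(y)\le h$.

Otherwise let $c=\cut_h(y)$. Since $\E[\ell(Y)\mid c]=\ell(c)$, Lemma~\ref{lem:mass} gives $\Pi_hf(y)\le\ell(c)/\Delta$. If $c=\varnothing$, then $\ell(c)=1\le CU(h)$. If no response in $\G$ extends $c$, then $\Pi_hf(y)=0$.

In the remaining case, the parent $c^-$ of $c$ satisfies (c) and is not $h$-high, so $p_h(c^-)<\gamma$. Some completion of $c^-$ therefore has both $S\le h$ and $U(S)\ge\ell(c^-)$. It follows that $\ell(c^-)\le U(h)$, and (b) gives $\ell(c)\le CU(h)$.
\end{proof}

\subsection{Proof for the Sampling Error}\label{app:error}

Let $\mathcal F_j$ be the history before stage $j$. Let $b_j$ be the bank at that time, viewed as a measure, and let $\mu_j$ be the law of a draw at stage $j$. Define
\[
\nu_j=b_j+z_j\mu_j ,
\]
so that $\nu_0=\rb$. If the list becomes empty, then $z_j=0$ and we keep $\nu_j$ constant from then on. By construction,
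\begin{equation}\label{eq:update}
\nu_{j+1}=b_j+\frac{z_j}{n}\sum_{i=1}^n\Pi_{h_{j+1}}(Y_i,\cdot).
\end{equation}
The measure $\mu_j$ is a mixture of baseline laws conditioned on cells at threshold $h_j$. By Lemma~\ref{lem:nested}, for $h\ge h_j$ each of these cells is a disjoint union of cells at threshold $h$ and of single responses with score at most $h$. Hence $\mu_j\Pi_h=\mu_j$. Given $\mathcal F_j$ and the pilots, the $Y_i$ are independent with law $\mu_j$, so \eqref{eq:update} has conditional mean $\nu_j$. In particular,
\begin{equation}\label{eq:unbiased}
\E[\nu_j]=\rb\qquad\text{for all }j.
\end{equation}

\medskip\noindent\textbf{Bound on the thresholds.} We claim that
\begin{equation}\label{eq:pilot}
\sum_{j<J}\E\big[z_jU(h_{j+1})\big]\le4kB .
\end{equation}
Condition on $\mathcal F_j$, and put $q(y)=\mu_j\{y':S(y')\ge S(y)\}$. Sum over which pilot attains the minimum, and use $q^{k-1}\le2q^k+2^{1-k}$. This gives
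\[
\E[U(h_{j+1})\mid\mathcal F_j]\le k\,\mu_j\big(U(S)q^{k-1}\big)\le2k\,\mu_j\big(U(S)q^k\big)+k2^{1-k}\mu_j\big(U(S)\big).
\]
A fresh draw equal to $y$ is banked with probability $q(y)^k$. Hence $z_j\mu_j(U(S)q^k)$ is the conditional mean of $(b_{j+1}-b_j)(U(S))$. By \eqref{eq:unbiased}, these terms sum to at most $B$ in expectation. Also by \eqref{eq:unbiased}, $\E[z_j\mu_j(U(S))]\le B$ for each $j$. Since $J\le2^k$, \eqref{eq:pilot} follows.

\medskip\noindent\textbf{Bound on the fluctuations.} Let $M_j=\nu_j(f)$. This is a nonnegative martingale with $M_0=\rho_r(\G)\in[1-\delta,1]$, and we may assume $M_0>0$. Condition on $\mathcal F_j$ and the pilots. By \eqref{eq:update} and Lemma~\ref{lem:value},
\[
\operatorname{Var}(M_{j+1})\le\frac{z_j^2}{n}\cdot\frac{CU(h_{j+1})}{\Delta}\,\mu_j(f)\le\frac{Cz_jU(h_{j+1})}{n\Delta}\,M_j .
\]
If $M_j>0$, the inequality $\log x\le x-1$ bounds the conditional mean of $M_{j+1}\log(M_{j+1}/M_j)$ by $\operatorname{Var}(M_{j+1})/M_j$. If $M_j=0$, then $M_{j+1}=0$. Summing over $j$ and applying \eqref{eq:pilot},
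\[
\E\Big[M_J\log\frac{M_J}{M_0}\Big]\le\frac{4kBC}{n\Delta}\le\frac{\varepsilon^2}{8}.
\]
Pinsker's inequality for the density $M_J/M_0$ now gives $\E|M_J-M_0|\le\sqrt{2M_0\varepsilon^2/8}\le\varepsilon/2$.

\medskip\noindent\textbf{Bound on the unbanked mass.} By symmetry, a fresh draw scores no higher than any of the $k$ pilots with probability at least $1/(k+1)$. Thus $\E[z_J]\le(1-\frac1{k+1})^J\le e^{-R}$. By (a), the quantity $u=z_J\mu_J(f)$ satisfies $\E[u]\le e^{K-R}\le\varepsilon/8$.

\medskip\noindent\textbf{Combining the bounds.} Let $\eta=\ell\cdot\nu_J$, which has mean $\rho_r$ by \eqref{eq:unbiased}. Split it as $\eta=\eta'+\eta''$, where $\eta'=\ell\cdot b_J$. Given the run, the output law $\widehat\eta$ is the normalization of $\eta'$. Write $|\cdot|$ for total mass. Then $\|\widehat\eta-\eta'\|_1=\big|1-|\eta'|\big|$, also when $\eta'=0$. Moreover,
\[
|\eta'|=M_J-u+\eta'(\G^c),\qquad |\eta''|=u+\eta''(\G^c).
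\]
Consequently,
\[
\|\widehat\eta-\eta\|_1\le\big|1-|\eta'|\big|+|\eta''|\le|M_J-M_0|+(1-M_0)+2u+\eta(\G^c).
\]
Since $\E[\eta(\G^c)]=1-M_0\le\delta$, we conclude that
\begin{equation}\label{eq:ideal}
\TV(\E[\widehat\eta],\rho_r)\le\tfrac12\,\E\|\widehat\eta-\eta\|_1\le\delta+\tfrac38\varepsilon .
\end{equation}

\subsection{Proof for the Rollout Count}\label{app:cost}

Suppose that the labels are accurate. By Lemma~\ref{lem:mass}, given the chosen cell, the numbers of proposals and cuts in a draw are geometric with success probabilities at least $\Delta$ and $1/(4(L+1))$. There are at most $J(n+k)$ draws, so the probability of aborting is at most $2J(n+k)e^{-\Lambda}\le\varepsilon/4$.

Next consider one stored batch. The events $\{S>h\}$ form a finite chain, so \eqref{eq:acc} needs checking for only two of them. These are the largest event of probability below $a_{|s|}$ and the smallest event of probability at least $a_{|s|}+\Delta$. Compare with binomials of means $ma_{|s|}$ and $m(a_{|s|}+\Delta)$. Bernstein's inequality bounds the probability of an inaccurate batch by
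\[
2\exp\Big(-\frac{m\Delta^2/4}{2\gamma+\Delta/3}\Big)\le2e^{-m\Delta^2/(9\gamma)}\le\frac{\varepsilon}{4P}.
\]

Now draw independent batches for all prefixes in advance. Wherever the batch is inaccurate, correct the labels by using $p_h(s)$ in place of $\widehat p_h(s)$. The corrected labels are monotone and accurate, and they are independent of the algorithm's other randomness. The analysis above therefore applies conditionally on them.

Couple the actual and corrected runs. They agree until an inaccurate batch is opened. A cut opens at most $L+1$ batches, so the cutoffs limit every run to $P$ batches. Each newly opened batch is independent of the past, so the runs differ with probability at most $\varepsilon/4$. Together with \eqref{eq:ideal} and the abort probability, the total error is at most $\delta+\frac78\varepsilon$.

Finally, the number of rollouts is at most
\[
mP+J(n+k)\lceil\Lambda/\Delta\rceil=O\!\left(\frac{CKB}{\gamma^2\varepsilon^2}\,(L+1)^5\log^5\frac{2CKB(L+1)}{\gamma\varepsilon}\right).
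\]
This proves Theorem~\ref{thm:main}. \qed

\section{Analysis Details for Theorem~\ref{thm:cor}}\label{app:cor}

\subsection{Proof for the Win-Rate Condition}

Let $\bar p(x)=\Pr(S\ge x)$ and $\kappa=2+2\log(2/\gamma)$, and set $U(x)=\min\{e^K,\kappa/\bar p(x)\}$, with $\kappa/0=\infty$. This function is nondecreasing and at least one. Since $\Pr(\bar p(S)\le x)\le x$ for all $x\ge0$,
\[
\E[U(S)]\le\kappa\Big(1+\int_1^{e^K}\frac{dx}{x}\Big)=\kappa(1+K).
\]
Fix a prefix $s$ of a response in $\G$, and let $n_s=\lfloor\ell(s)/2\rfloor$. Its win rate is at most $\E[e^{-n_s\bar p(S)}\mid s]$ and at least $\gamma$. Hence the event $n_s\bar p(S)\le\log(2/\gamma)$ has conditional probability at least $\gamma/2$. On this event, $\ell(s)\le2n_s+2\le\kappa/\bar p(S)$. Since also $\ell(s)\le e^K$, we get $\ell(s)\le U(S)$.

The instance is thus $(K,C,\gamma/2,\kappa(1+K))$-visible with defect $\delta$, and Theorem~\ref{thm:main} applies. \qed

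\subsection{Proof for the Overlap Condition}

\textbf{Bound on the boost.} Along a response, let $s_0=\varnothing$. Let $s_{i+1}$ be the first prefix after $s_i$ whose boost is at least $(2/\gamma)\ell(s_i)$, if there is one. By the maximal inequality for nonnegative martingales, $s_{i+1}$ exists with baseline probability at most $\gamma/2$, given $s_i$. If the overlap at $s_i$ is at least $\gamma$, the corresponding target probability is at most $\gamma/2+(1-\gamma)=1-\gamma/2$.

Let $i_*=\lceil(2/\gamma)\log(2/\varepsilon)\rceil$. The target probability that $y\in\G$ and $s_{i_*}$ exists is at most $(1-\gamma/2)^{i_*}\le\varepsilon/2$. Remove these responses from $\G$. On the rest, (b) gives $\ell(s_{i+1})\le(2C/\gamma)\ell(s_i)$. Hence (a) holds with $K=i_*\log(2C/\gamma)=\Ot(1/\gamma)$.

\medskip\noindent\textbf{A randomized score.} Let $g_*=\lceil\log_2(2/\gamma)\rceil$. Append to each response an artificial token $G\in\{0,\dots,g_*\}$, which the decoder draws independently with $\Pr(G\ge i)=2^{-i}$ for $0\le i\le g_*$. This token does not affect $w$ or $\ell$. Use the score $S=2^Gw$ and the function $U(x)=\max\{1,x/Z\}$. Then
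\[
\E[U(S)]\le1+\E[2^G]=2+g_*/2 .
\]
For $x\ge\gamma/2$ we have $\Pr(2^Gx\ge1)\ge\frac12\min\{1,x\}$. The overlap at an original prefix $s$ equals $\E[\min\{1,w/Z(s)\}\mid s]$. If it is at least $\gamma$, then
\[
\Pr\big(U(S)\ge\ell(s)\mid s\big)\ge\Pr\big(2^Gw\ge Z(s)\mid s\big)\ge\tfrac12\big(\gamma-\tfrac\gamma2\big)=\tfrac\gamma4 .
\]
At an extended complete response, (c) holds because $S\ge w$. The extended instance is therefore $(K,C,\gamma/4,2+g_*/2)$-visible with defect $\delta+\varepsilon/2$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$, and delete the artificial token. \qed

\section{Analysis Details for Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Hard Instances}

Fix integers $H\ge2$, $C_0\ge4$ and $d,d'\ge0$. Put
\[
\lambda=2^d,\qquad g=2^{-d'},\qquad A=2C_0\lambda,\qquad\theta=1/H .
\]
The baseline is uniform on a vocabulary whose size $V$ is a large multiple of $2HC_0$. The first token selects one of two known halves of the vocabulary. A hidden sign determines which half is \emph{favored}. The first token is followed by $H$ stages and then by $d'$ \emph{flag} tokens. Any further tokens are ignored.

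Each prefix that ends in a stage or flag token carries a hidden bit. For every parent prefix independently, the children with bit one form a uniformly random subset of a prescribed density. These densities are as follows.
\begin{itemize}
\item A stage begins with a \emph{gate} token. Its density is $(1+\theta)/2$ in the favored half and $(1-\theta)/2$ in the other half.
\item The stage continues with $d+1$ \emph{lock} tokens. The first $d$ have density $1/2$, and the last has density $1/C_0$.
\item Each flag token has density $1/2$.
\end{itemize}
A stage is passed if all its bits are one, which has probability $(1\pm\theta)/A$. Let $X$ be the number of stages passed before the first failure. Let $F$ indicate that all flag bits are one, which has probability $g$. Set $\rbl=0$ and $r=\beta\log w$, where
\[
w=1+\frac Fg\,A^X\Big(\frac1H+100\cdot\mathbf 1[X=H]\Big).
\]
Write $w_x$ for the value of $w$ when $F=1$ and $X=x$, so that $1<w_0<\dots<w_H$.

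In either half, $\Pr(X\ge x)=(1\pm\theta)^xA^{-x}\le eA^{-x}$. The mean of $w$ is at least $100(1+\theta)^H\ge200$ in the favored half. It is at most $1+\frac32+\frac{100}{e}<40$ in the other half. Hence $Z\ge100$, and the target gives the favored half probability at least $5/6$.

Each bit value and each half has conditional probability at least $1/C_0$, so (b) holds with constant $C_0$. Also, every prefix satisfies
\begin{equation}\label{eq:boost}
\ell(s)\le w_H/Z\le2A^H/g .
\end{equation}

We will use the following classification of prefixes.
\begin{itemize}
\item \emph{Open:} $X$ is undetermined, and $x<H$ stages have been passed. The last lock token of the current stage is still to come, so $\Pr(X\ge x+i\mid s)\le eA^{1-i}/C_0$ for $i\ge1$. Therefore
\begin{equation}\label{eq:open}
Z(s)\le1+\frac{A^x}{H}+101\cdot2e\lambda A^x\le600\lambda A^x,\qquad \ell(s)\le6\lambda A^x .
\end{equation}
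A rollout has $w\ge w_x$ with probability $g$.
\item \emph{Settled:} $X=x$ is determined and no flag bit has failed. A rollout has $w=w_x\ge Z(s)$ with probability at least $g$.
\item \emph{Dead:} a flag bit has failed. Every completion has $w=1$, and $\ell(s)<1$.
\end{itemize}

\subsection{Proof for the Query Bound}

\begin{lem}\label{lem:info}
For sufficiently large $V$, any algorithm within total variation $1/4$ of the target on all these instances needs at least $C_0\lambda H^2/(300g)$ reward evaluations.
\end{lem}

\begin{proof}
Suppose that the algorithm makes at most $N$ evaluations, with $N$ below this bound. Its output lies in the favored half with probability at least $5/6-1/4>0.58$.

The evaluated responses carry at most $NT$ bits. When these are exposed in order, each has conditional probability within $N/(V-N)$ of its prescribed density. For large $V$ we may therefore replace all bits by independent ones, at a total variation cost of at most $0.03$. In the independent model, the output laws under the two signs differ by at least $0.1$ in total variation. By Pinsker's inequality, their KL divergence is at least $0.02$.

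We answer a query $y$ with the following disclosures, which determine $w(y)$. First disclose $F(y)$, and stop if it is zero. Otherwise go through the stages in order. At each stage, disclose whether all its lock bits along $y$ are one, and stop if they are not. If they are, disclose its gate bit, and stop if that bit is zero.

Group the bits into independent blocks. Each gate bit is a block. The lock bits below a given gate and within its stage form a block. The flag bits below a given prefix at the end of stage $H$ form a block. Every disclosure concerns one block. Given the algorithm's random seed and the past disclosures, the blocks therefore remain independent, and the conditional laws of lock and flag blocks do not depend on the sign. By the chain rule, only the first disclosure of each gate contributes to the KL divergence between transcripts. It contributes
\[
\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2 .
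\]

It remains to count disclosed gates. We use Harris's inequality~\cite{harris}: for independent bits, conditioning on a decreasing event cannot raise the probability of an increasing event.

If an earlier query in the same flag block had $F=1$, then the present query discloses no new gate. Otherwise all earlier disclosures about this flag block were negative, so $F=1$ has conditional probability at most $g$. Similarly, when the procedure reaches an undisclosed gate, all earlier disclosures about its lock block were negative. The gate is then disclosed with conditional probability at most $1/(C_0\lambda)$, and otherwise the procedure stops. The expected number of new gates per query is thus at most
\[
g\sum_{i\ge1}(C_0\lambda)^{-i}\le\frac{2g}{C_0\lambda}.
\]
By data processing, $0.02\le6Ng/(C_0\lambda H^2)$. This contradicts the choice of $N$.
\end{proof}

\subsection{Choice of Parameters}

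In all three cases take $C_0=\lfloor C\rfloor$ and $S=w$, and let $\G$ contain every response. Each lower bound in the table follows by substituting the parameters below into Lemma~\ref{lem:info}.

\medskip\noindent\textbf{Visibility.} Set $U(1)=1$ and $U(w_x)=6\lambda A^x+w_x/Z$, and extend $U$ to a nondecreasing step function. The classification of prefixes shows that (c) holds with probability at least $g$. Moreover,
\[
\E[U(S)]\le2+6e\lambda g(H+1)\le2+25\lambda gH .
\]
Choose $g\in[\gamma,2\gamma)$ and $H=\lfloor K/(2\log(CB/\gamma))\rfloor\ge2$. The assumption $B\ge20\gamma K$ gives $B\ge50gH$. Let $\lambda$ be the largest power of two not exceeding $B/(50gH)$. Since $B\ge4$, we have $\E[U(S)]\le B$. Both $A$ and $2/g$ are at most $CB/\gamma$, so \eqref{eq:boost} gives (a).

\medskip\noindent\textbf{Win rate.} Choose $g\in[2\gamma,4\gamma)$, $\lambda=1/(32g)$ and $H=\lfloor K/(2\log(C/\gamma))\rfloor\ge2$. Both $A$ and $2/g$ are at most $C/\gamma$, so (a) holds.

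An open prefix has at most $3\lambda A^x$ competitors by \eqref{eq:open}. Each reaches $w_x$ with probability at most $geA^{-x}$, so some competitor does with probability at most $3e\lambda g<1/2$. At a settled prefix, each competitor reaches $w_x$ with probability at most $Z/w_x\le1/\ell(s)$, so again some competitor does with probability at most $1/2$. In both cases the win rate is at least $g/2\ge\gamma$. A dead prefix has no competitors.

\medskip\noindent\textbf{Overlap.} Choose $g\in[600\gamma,1200\gamma)$, $\lambda=1$ and $H=1/g\ge2$. Then $w_x\ge A^x$. By \eqref{eq:open}, the overlap $\E[\min\{1,w/Z(s)\}\mid s]$ at an open prefix is at least $g/600\ge\gamma$. It is at least $g$ at a settled prefix, and it equals one at a dead prefix.

\medskip
The construction uses $1+H(d+2)+d'$ tokens. This is $O(K)$ in the first two cases and $O(1/\gamma)$ in the third.

\medskip\noindent\textbf{Selection from independent responses.} The event $X=H$ contributes at least $100$ to $Z$, and its complement contributes at most $1+e$. The event therefore has target probability above $0.95$, while its baseline probability is at most $eA^{-H}$. An algorithm that returns one of $N$ independent baseline responses and has error at most $1/4$ must satisfy $NeA^{-H}\ge0.7$. Since $A\ge8$, this gives $N\ge8^H/4$, which completes the proof of Theorem~\ref{thm:lower}. \qed

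\end{document}
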